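# Straight Segments and the Multiplier Rule for Pfaff Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives short proofs of the Kuhn-Tucker conditions of Udrişte, Dogaru, Ferrara and Ţevy for minima constrained by Pfaff inequalities. It has two aims:

- to prove the multiplier rule, at a feasible point where the active forms are linearly independent, using only straight segments, without differential equations or the Farkas Lemma;
- to read the second order sufficient condition from a single expansion, valid along every admissible regular $C^1$ curve when $df$ and the forms are differentiable at the point.

The rule under Kuhn-Tucker regularity and the saddle point criterion are also proved, by known arguments.

**Mathematics Subject Classification 2000:** 90C30, 49K24
**Key words:** Pfaff inequalities, selector of curves, Kuhn-Tucker multipliers, nonholonomic constraints

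## 1 Minimum along the curves selected by Pfaff inequalities

Let $D\subset\mathbf R^n$ be open and let $\omega^1,\dots,\omega^p$ be continuous Pfaff forms on $D$. For each $a$, fix disjoint subsets $S_a$, $bS_a$ of $D$ and put $M_a=S_a\cup bS_a$. We write $(\omega,M)$ for these data.

Curves through a point $x_0$ are parametrized so that $\alpha(0)=x_0$. Unless otherwise stated, $\Gamma_{x_0}$ consists of the $C^1$ curves with $\alpha'(0)\ne0$. For such a curve, set

$$G^a_\alpha(t)=\int_0^t(\omega^a(\alpha(u)),\alpha'(u))\,du .$$

The next two definitions restate the setting of [8].

**1.1. Definition.** The point $x_0$ is *feasible* if it belongs to every $M_a$. Its set of *active indices* is $B=\{a\mid x_0\in bS_a\}$. A curve $\alpha\in\Gamma_{x_0}$ is *admissible* if $x_0$ is feasible and $G^a_\alpha(t)\ge0$ for all $a\in B$ and all small $t\ge0$.

**1.2. Definition.** A feasible point $x_0$ is a *minimum point of $f:D\to\mathbf R$ constrained by $(\omega,M)$* if each admissible curve satisfies $f(\alpha(t))\ge f(x_0)$ for small $t\geq 0$. The interval of $t$ may depend on the curve.

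The main result of [8], Theorem 2.1, is the multiplier rule for such points. Its proof there takes a vector $v$ with $(\omega^a(x_0),v)\ge0$ for $a\in B$ and separates the indices for which equality holds. It integrates the corresponding Pfaff system with initial velocity $v$, and then applies the Farkas Lemma. The theory is continued in [9].

For constraints given by functions, elementary proofs are known. The closest to ours are those of Brezhneva, Tret'yakov and Wright [2] and of Brezhneva and Tret'yakov [3], which rest on linear algebra and differentiability. May [6] uses dual vectors and the inverse function theorem. We take the use of dual vectors from this line of work, and testing strictly inward directions is a classical device (see John [4]). The theorems of these papers do not cover forms which are not closed. The observation made here is that the two devices suffice for such forms as well, so that no Pfaff system has to be integrated. (We know [2] and [3] through the abstract of [2] and the accounts in [5], [6], and [9] through its abstract.)

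**Remark.** Two hypotheses are used in the proof in [8] but are stated loosely there. Neither can be omitted.

a) *The rank condition must concern the active forms jointly*, as it does in Theorems 1.4 and 1.5 of [8]. In $\mathbf R^3$, take $\omega^1=d(y-x^2)$, $\omega^2=d(-y-x^2)$ and $bS_1=bS_2=\mathbf R^3$. Each form has rank one. Along a curve through the origin, $G^1_\alpha+G^2_\alpha=-2x^2$, so admissibility forces $x=0$ for small $t\ge0$. Thus the origin is a constrained minimum point of $f=x$, although $dx$ is not a combination of $\pm dy$.

b) *The point must be feasible.* The set $M$ written in [8] may contain points outside some $M_a$. At such a point no curve is admissible, so minimality would say nothing about $df$.

## 2 Multipliers for constraints on points and velocities

We begin with the main theorem, [8, Theorem 2.1]. There $f$ and the forms are of class $C^1$; less is needed here.

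**2.1. Theorem.** *Let $x_0$ be a feasible point at which $f$ is differentiable and the covectors $\omega^a(x_0)$, $a\in B$, are linearly independent. If $x_0$ is a minimum point of $f$ constrained by $(\omega,M)$, then there are numbers $\lambda_1,\dots,\lambda_p$ such that*

$$df(x_0)=\sum_{a=1}^p\lambda_a\omega^a(x_0),\qquad \lambda_a\ge0,\qquad \lambda_a=0\ \text{ for } a\notin B. \tag{1}$$

**Proof.** Number the forms so that $B=\{1,\dots,m\}$, and choose linear coordinates in which $\omega^a(x_0)=dx^a$ for $a\le m$. Write $df(x_0)=\sum_j c_j\,dx^j$.

Let $v\neq0$ have $v^1,\dots,v^m>0$. For $a\le m$, the integrand $(\omega^a(x_0+uv),v)$ equals $v^a$ at $u=0$, so it stays positive for small $u$. Hence the segment $x_0+tv$ is admissible, and minimality gives

$$\sum_{j=1}^n c_jv^j\ge0 .$$

By continuity, this inequality holds whenever $v^1,\dots,v^m\ge0$. The coordinate vectors $v=e_j$ give $c_j\ge0$ for every $j$, and $v=-e_j$ gives $c_j=0$ for $j>m$. This is (1), with $\lambda_a=c_a$ for $a\in B$. ∎

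**Example.** Let $\omega=dz-x\,dy$ be active at the origin of $\mathbf R^3$. The vector $v=(1,1,0)$ satisfies $(\omega(0),v)=0$, but the segment $tv$ is not admissible, since $G(t)=-t^2/2$. Directions of this kind are the reason for the integral curves in [8]. The proof above uses the admissible segments with directions $(1,1,\delta)$, $\delta>0$, and lets $\delta\to0$ only in the resulting linear inequality.

For dependent forms, [8] assumes a regularity condition instead of the rank condition.

**2.2. Definition.** The pair $(\omega,M)$ is *Kuhn-Tucker regular* at $x_0$ if every $v\neq0$ with $(\omega^a(x_0),v)\ge0$ for all $a\in B$ is the initial velocity of an admissible curve.

**2.3. Theorem** ([8, Theorem 2.3]). *Let $x_0$ be a minimum point of $f$ constrained by $(\omega,M)$. If $f$ is differentiable at $x_0$ and $(\omega,M)$ is Kuhn-Tucker regular there, then (1) holds.*

For constant forms and linear $f$ this statement is the Farkas Lemma, so that lemma has to be proved. We reproduce the induction of Bartl [1] and claim no simplification here.

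**Proof.** Number the forms so that $B=\{1,\dots,m\}$, and put $c=df(x_0)$, $\ell_a=\omega^a(x_0)$. Differentiating $f$ along the curves supplied by Definition 2.2, we obtain

$$\ell_1(v),\dots,\ell_m(v)\ge0\ \Longrightarrow\ c(v)\ge0. \tag{2}$$

We show by induction on $m$ that, for arbitrary linear forms, (2) makes $c$ a nonnegative combination of the $\ell_a$. For $m=0$, it gives $c=0$.

Let $m\ge1$. If (2) remains true without $\ell_m$, the induction hypothesis applies. Otherwise there is $w$ with $c(w)<0$ and $\ell_a(w)\ge0$ for $a<m$. By (2), $\ell_m(w)<0$, and we scale $w$ so that $\ell_m(w)=-1$.

The map $Pv=v+\ell_m(v)w$ satisfies $\ell_m\circ P=0$. Hence (2) holds for $c\circ P$ and the $m-1$ forms $\ell_a\circ P$, $a<m$. By induction, $c\circ P=\sum_{a<m}\lambda_a\,\ell_a\circ P$ with $\lambda_a\ge0$, that is,

$$c=\sum_{a<m}\lambda_a\ell_a+\Big(\sum_{a<m}\lambda_a\ell_a(w)-c(w)\Big)\ell_m .$$

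The last coefficient is positive. ∎

We turn to the sufficient condition, [8, Theorem 2.4]. The proof in [8] concerns $C^2$ curves. It treats two cases by different Taylor expansions, and differentiates an auxiliary function twice. Below we expand only the first derivative of that function and integrate, so the acceleration of the curve never appears. The final alternative is the familiar one from nonlinear programming [7].

**2.4. Theorem.** *Let $f$ be of class $C^1$, and let $df$ and the forms $\omega^a$ be differentiable at the feasible point $x_0$. Suppose that (1) holds, and put $J=\{a\mid\lambda_a>0\}$. Suppose also that*

$$Q(v)=d^2f(x_0)(v,v)-\frac12\sum_{a=1}^p\lambda_a\sum_{j,k=1}^n\Big(\frac{\partial\omega^a_j}{\partial x^k}+\frac{\partial\omega^a_k}{\partial x^j}\Big)(x_0)\,v^jv^k$$

*is positive for every $v\ne0$ with $(\omega^a(x_0),v)=0$ for all $a\in J$. Then each admissible regular $C^1$ curve satisfies $f(\alpha(t))>f(x_0)$ for small $t>0$. In particular, $x_0$ is a minimum point of $f$ constrained by $(\omega,M)$.*

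**Proof.** The form $\theta=df-\sum_a\lambda_a\omega^a$ vanishes at $x_0$, and $Q(v)=\sum_{j,k}\frac{\partial\theta_j}{\partial x^k}(x_0)v^jv^k$. Let $\alpha$ be admissible and put $v=\alpha'(0)$. From $\alpha(u)=x_0+uv+o(u)$ and $\alpha'(u)=v+o(1)$ we get

$$(\theta(\alpha(u)),\alpha'(u))=uQ(v)+o(u).$$

Integrating from $0$ to $t$ and dividing by $t^2$ gives

$$\frac{f(\alpha(t))-f(x_0)}{t^2}=\sum_{a\in J}\lambda_a\frac{G^a_\alpha(t)}{t^2}+\frac12Q(v)+o(1).$$

Since $J\subset B$, every term of the sum is nonnegative for small $t>0$. Also $G^a_\alpha(t)/t\to(\omega^a(x_0),v)$. If one of these limits, for $a\in J$, is nonzero, then the sum tends to $+\infty$. If they all vanish, then $Q(v)>0$. Either way, the right side is positive for small $t>0$. ∎

**Remark.** The other families of curves considered in [8] are covered as well.

- Theorem 2.1 holds for any family $\Gamma_{x_0}$ containing the segments.
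- Theorem 2.3 holds for any family of $C^1$ curves, since its proof uses only the curves given by Definition 2.2.
- Theorem 2.4 extends to $C^2$ curves with $\alpha'(0)=0$ and $\alpha''(0)\neq0$. Indeed, $s\mapsto\alpha(\sqrt s)$, $s\ge0$, is a $C^1$ arc with initial velocity $\alpha''(0)/2$. This change of parameter preserves admissibility, and the proof uses only nonnegative values of the parameter.

## 3 Saddle points for a system of primitives

For completeness we include the last theorem of [8]. The argument is theirs, in condensed form. In this section $f$ is continuous and $\Gamma_{x}$ contains all $C^1$ curves through $x$.

A *system of primitives* assigns to each curve $\alpha$ and each index $a$ a function $g^a_\alpha$ with derivative $(\omega^a(\alpha),\alpha')$, compatibly with changes of parameter. Thus $g^a_\alpha(t)=g^a_\alpha(0)+G^a_\alpha(t)$.

Let $bS_a$ be the set of points $x$ such that $g^a_\alpha(0)=0$ for some $\alpha\in\Gamma_x$. Let $S_a$ be the set of the remaining points $x$ such that $g^a_\alpha(0)>0$ for some $\alpha\in\Gamma_x$. Put

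$$L_\alpha(t,\lambda)=f(\alpha(t))-\sum_{a=1}^p\lambda_ag^a_\alpha(t).$$

**3.1. Definition.** A pair $(x_0,\lambda^0)$ with $\lambda^0\ge0$ is a *saddle point* if

a) every $\alpha\in\Gamma_{x_0}$ satisfies $L_\alpha(t,\lambda^0)\ge L_\alpha(0,\lambda^0)$ for small $t\ge0$;

b) some $\beta\in\Gamma_{x_0}$ satisfies $L_\beta(0,\lambda)\le L_\beta(0,\lambda^0)$ for all $\lambda\ge0$.

**3.2. Theorem** ([8, Theorem 3.4]). *If $(x_0,\lambda^0)$ is a saddle point, then $x_0$ is a minimum point of $f$ constrained by $(\omega,M)$.*

**Proof.** Vary one coordinate of $\lambda$ in b). The function $s\mapsto s\,g^a_\beta(0)$ attains its minimum over $s\ge0$ at $s=\lambda^0_a$. Hence $g^a_\beta(0)\ge0$, with equality if $\lambda^0_a>0$. So $x_0$ is feasible, and $\lambda_a^0>0$ implies $a\in B$. For an admissible $\alpha$ and small $t\ge0$, condition a) now gives

$$f(\alpha(t))-f(x_0)\ge\sum_{a\in B}\lambda^0_aG^a_\alpha(t)\ge0 .\qquad ∎$$
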